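# Limits of Stationary Collaboration in Two-Time-Scale MDPs: A Sharp Threshold for Patient Agents with a Common Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-time-scale Markov decision process of Cao et al., a satellite acts once every $T$ slots and a ground terminal acts in every slot. Each agent discounts once per decision of its own. We determine how well stationary policies can serve both agents at all states when they share one reward in $[0,1]$ and one discount factor $\gamma$, in the limit $\gamma\to1$. For normalized values, the answer is $\varepsilon_T=2x_T-1$, where $x_T+x_T^T=1$; thus $\varepsilon_2=\sqrt5-2$. For a tolerance $\varepsilon>\varepsilon_T$, one single-agent problem yields deterministic policies that are $\varepsilon$-optimal for both agents. For $\varepsilon<\varepsilon_T$, even randomized $\varepsilon$-optimal policies need not exist, an $\varepsilon$-equilibrium with a deterministic slow agent need not exist, and finding a randomized $\varepsilon$-equilibrium is PPAD-hard. We also find the exact worst-case value of the best $\varepsilon$-equilibrium at states where both agents could earn almost 1. It drops discontinuously at $\varepsilon_T$ and tends to zero with $\varepsilon$.

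## I. Introduction

Stations in a non-terrestrial network differ in computing power, and so they revise their decisions at different rates. Cao, Lien, Liang, Niyato and Shen [1] model a satellite and a user equipment (UE) as the two agents of a two-time-scale Markov decision process (TTMDP). The satellite holds its action for a control cycle of $T$ slots, while the UE acts in every slot. They propose a sequential learning scheme and state that both value functions converge to their optima in the maximum norm.

This raises the question of what accuracy any scheme can reach. The most favorable case appears to be that of a common reward and a common discount factor. For $T=1$, this case is an ordinary Markov decision process (MDP). For $T\ge2$, the same discount factor gives the satellite a horizon $T$ times longer than that of the UE. The agents then disagree about timing, and about nothing else.

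We compute the exact cost of this disagreement. All results concern stationary policies, values normalized to $[0,1]$, and guarantees required at every state. Let $x_T\in(0,1)$ solve $x+x^T=1$, and put $\varepsilon_T=2x_T-1$. The contributions are as follows.

- **Achievable accuracy.** For every $\gamma$, planning jointly with a suitable intermediate control cycle is $(\varepsilon_T+2(1-\gamma))$-optimal for both agents (Theorem 1).
- **Matching lower bounds.** Let $\varepsilon<\varepsilon_T$ and let $\gamma$ be close enough to 1. Then $\varepsilon$-optimality can be impossible. The weaker goal of $\varepsilon$-equilibrium can be impossible with a deterministic satellite, and is PPAD-hard with a randomized one (Theorem 2).
- **Exact cost of a smaller tolerance.** As $\gamma\to1$, we determine what the best $\varepsilon$-equilibrium guarantees at states where both agents could earn almost 1 (Theorem 3). Above $\varepsilon_T$ the guarantee is 1. Just below, it is $(1-\varepsilon_T)/2$.

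Section II reviews earlier work, and Section III gives the model. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Multi-time-scale MDPs with a single objective were studied by Chang et al. [2]. Lehrer and Pauzner [3] showed that unequal discount factors enlarge the feasible payoff set of a repeated game through the timing of rewards. Our payoff region comes from the same effect. Sums of differently discounted values need not have stationary optima [4], [5]. The closest work on a common reward is that of Bahmani et al. [6], who proved that maximizing such a sum over stationary policies is NP-hard for two principals. Their result concerns total welfare, and does not give an approximation threshold or treat equilibria. Petrik and Scherrer [7] bounded the loss from planning with a wrong discount factor. Lemma 1 is a comparison of this kind.

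For general-sum stochastic games, stationary equilibria are PPAD-hard at a small constant accuracy [8], [9]. Hansen and Nie [10] obtained an explicit constant, about $6\times10^{-4}$, for two-player turn-based games. Farina et al. [11] proved hardness with a single controller. These reductions give the players different rewards. Here the reward is common, and the hardness constant is matched by an algorithm.

We also adapt three known ideas. Lemma 3 is an elementary one-dimensional relative of the Varopoulos–Carne bound [12]. The two-node game in Appendix E follows Zinkevich, Greenwald and Littman [13]. The lower bound in Theorem 3 is a version of Rosenthal's centipede game [14] that withstands randomization and a large tolerance.

## III. System Model and Problem Formulation

### A. System Model

The higher-tier agent $H$ has control cycle $T_H=T\ge2$, and the lower-tier agent $L$ has control cycle $T_L=1$. State and action sets are finite, and the available actions may depend on the state.

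A cycle starts at an environment state in $\mathcal S_H$. There $H$ chooses an action, which it holds for $T$ slots. This choice takes no time. A state in $\mathcal S_L$ consists of the environment state, the held action and the position within the cycle. At such a state $L$ chooses an action. The state and this action determine the slot reward in $[0,1]$ and the law of the next environment state.

A *pair* $\pi=(\pi_H,\pi_L)$ consists of two stationary policies, which may be randomized. Let $r_0,r_1,\dots$ be the expected slot rewards under $\pi$ from a state $s$. For $\gamma\in(0,1)$, the normalized values are

$$V_i^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\frac1{T_i}\sum_{j=0}^{T_i-1}r_{kT_i+j},\qquad i\in\{H,L\}.\tag{1}$$

Thus the reward of $H$ is the cycle average of the reward of $L$. The rewards of [1] have this form when the rate demand is zero and the reward buffer has length one. The simulations in [1] also use one discount factor, $0.99$, for both agents.

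### B. Problem Formulation

**Definition 1.** A pair $\pi$ is *$\varepsilon$-optimal* if

$$V_i^{\pi'}(s)\le V_i^\pi(s)+\varepsilon\qquad\text{for all } i,\ s\in\mathcal S_i\text{ and pairs }\pi'.$$

It is an *$\varepsilon$-equilibrium* if this holds whenever $\pi'$ differs from $\pi$ only in the policy of agent $i$.

Every $\varepsilon$-optimal pair is an $\varepsilon$-equilibrium. With one policy fixed, the other agent faces a discounted MDP that depends continuously on that policy. Exact randomized equilibria therefore exist by Fink's fixed-point argument [15].

**Definition 2.** A state $s\in\mathcal S_H$ is *$\zeta$-ideal* if some pair gives both agents a value of at least $1-\zeta$ at $s$.

We ask which tolerances can be guaranteed, and what an $\varepsilon$-equilibrium can earn at nearly ideal states.

## IV. The Accuracy Threshold of Two-Time-Scale Collaboration

### A. Planning with an Intermediate Control Cycle

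For a reward sequence $r$, let $W_\beta(r)=(1-\beta)\sum_t\beta^tr_t$. For $\kappa>0$ and $y\in[0,1]$, let $u^+_\kappa(y)$ and $u^-_\kappa(y)$ be the larger and the smaller of $y^\kappa$ and $1-(1-y)^\kappa$. Both functions are increasing, and $u_\kappa^+$ is concave. Their difference

$$u^+_\kappa(y)-u^-_\kappa(y)=|y^\kappa+(1-y)^\kappa-1|\tag{2}$$

is concave and symmetric about $1/2$. Its maximum is $|2^{1-\kappa}-1|$.

**Lemma 1.** *For $\beta\in(0,1)$, $\kappa>0$, a sequence $r$ in $[0,1]$, and $\rho,y\in[0,1]$,*

$$u^-_\kappa(W_\beta(r))\le W_{\beta^\kappa}(r)\le u^+_\kappa(W_\beta(r)),\tag{3}$$

$$(1-\beta^\kappa)\rho+\beta^\kappa u_\kappa^+(y)\le u^+_\kappa\big((1-\beta)\rho+\beta y\big).\tag{4}$$

*Moreover, the value (1) is within $1-\gamma$ of $W_{\gamma^{1/T_i}}(r)$.*

**Theorem 1.** *Let $\theta_T=-T\log_2x_T$ and $\beta=\gamma^{1/\theta_T}$. In every TTMDP, a deterministic pair that maximizes $W_\beta$ from all states is $(\varepsilon_T+2(1-\gamma))$-optimal. For fixed $T$, $\gamma$ and $\varepsilon>\varepsilon_T+2(1-\gamma)$, a deterministic $\varepsilon$-optimal pair can be computed in polynomial time.*

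*Proof.* Appendix A proves the lemma and the theorem. ∎

In other words, both agents should plan as if their control cycle were $\theta_T\in(1,T)$.

### B. Building Blocks for the Lower Bounds

Consider the region of value pairs

$$\mathcal R=\{(h,l)\in[0,1]^2:\ h^T\le l\le1-(1-h)^T\}.$$

For $0<\varepsilon\le\varepsilon_T$, define $h_\varepsilon\in(0,(1-\varepsilon)/2]$ and $l_\varepsilon$ by

$$(h_\varepsilon+\varepsilon)^T+(1-h_\varepsilon)^T=1-\varepsilon,\qquad l_\varepsilon=(h_\varepsilon+\varepsilon)^T.\tag{5}$$

The function $(h+\varepsilon)^T+(1-h)^T$ is strictly decreasing on $[0,(1-\varepsilon)/2]$. It exceeds $1-\varepsilon$ at the left end. At the right end it is at most $1-\varepsilon$, with equality only for $\varepsilon=\varepsilon_T$. Hence $h_\varepsilon$ is unique and continuous in $\varepsilon$, and it tends to 0 with $\varepsilon$.

The square

$$Q_\varepsilon=(h_\varepsilon,l_\varepsilon)+[0,\varepsilon]^2$$

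has its lower right and upper left corners on the two boundary curves of $\mathcal R$. Both curves are increasing, so $Q_\varepsilon\subseteq\mathcal R$.

A *stopping game* has finitely many nodes, each owned by $H$ or $L$, and terminals that carry payoff pairs. The owner of a node chooses an action, which leads to a random node or terminal. The game has *duration $M$* if the expected number of moves is at most $M$ from every node under all strategies.

For a stationary profile, let $p_i(v)$ be the expected payoff of agent $i$ from $v$, and let $q_i(v)$ be its best-reply payoff. One stationary best reply attains $q_i$ at all nodes. The profile is *$\eta$-stable* if $q_i(v)-p_i(v)\le\eta$ for all $i$ and $v$.

**Lemma 2.** *Let a stopping game have duration $M$ and payoffs in $\mathcal R$, and put $\Delta=(M+2)T(1-\gamma)$. There is a TTMDP whose pairs correspond to the stationary profiles of the game, and in which every node is a state of $\mathcal S_H$, such that $|V_i^\pi(v)-p_i(v)|\le\Delta$ for all $\pi$, $i$ and nodes $v$. Its $\varepsilon$-equilibria are $(\varepsilon+2\Delta)$-stable. For fixed $T$, $\gamma$ and terminal payoffs, it can be built in polynomial time.*

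*Proof.* See Appendix B. ∎

An agent can usually halve its loss by randomizing between two options. The next construction prevents this. A *corridor* has nodes $1,\dots,k$ with one owner, a left exit $0$ and a right exit $k+1$. At each node the owner chooses left or right. With probability $\rho$ the play *falls* to a terminal, and otherwise it takes the chosen step.

**Lemma 3.** *For every $\nu\in(0,1)$ there is a corridor with two properties. Moving steadily toward either exit reaches it from any node with probability at least $1-\nu$. Every stationary strategy satisfies*

$$\Pr(\text{right exit}\mid\text{start at }1)\cdot\Pr(\text{left exit}\mid\text{start at }k)\le\nu^2.$$

*Proof.* See Appendix C. ∎

The last tool turns a small incentive to deviate into a large one. Let $Z=\{0,1\}^2$. A *$Z$-game* is a stopping game with four terminals, one for each payoff pair in $Z$. Any payoff pair in $[0,1]^2$ can be realized by a lottery on $Z$.

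**Lemma 4.** *For all $\eta,\delta\in(0,1)$ there is an integer $K$ with the following property. From a $Z$-game $G$ of duration $M$, one can build in polynomial time a $Z$-game $G'$ of duration $KM$ whose nodes form disjoint copies of the nodes of $G$, with the same owners and actions. Every $(1-\delta)$-stable profile of $G'$ restricts, on some copy, to an $\eta$-stable profile of $G$.*

*Proof.* See Appendix D. ∎

### C. Lower Bounds

**Theorem 2.** *Fix $T\ge2$ and $0<\varepsilon<\varepsilon_T$. There is $\gamma_0<1$ such that the following hold for every fixed $\gamma\in[\gamma_0,1)$.*

*(a) Some TTMDP has no $\varepsilon$-optimal pair.*

*(b) Some TTMDP has no $\varepsilon$-equilibrium in which $\pi_H$ is deterministic.*

*(c) Computing an $\varepsilon$-equilibrium of an explicitly given TTMDP is PPAD-hard.*

*Proof.* See Appendix E. ∎

By Theorem 1, all three obstacles disappear when $\varepsilon>\varepsilon_T$ and $\gamma$ is close to 1. The three problems therefore have the same threshold.

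### D. The Value of the Best Equilibrium

Randomized $\varepsilon$-equilibria still exist below the threshold. We now determine how good the best of them is, regardless of computational cost. Put

$$(v_H,v_L)=\begin{cases}(h_\varepsilon,l_\varepsilon),&0<\varepsilon<\varepsilon_T,\\ (1,1),&\varepsilon>\varepsilon_T.\end{cases}$$

**Theorem 3.** *Fix $T\ge2$, a positive $\varepsilon\ne\varepsilon_T$ and $\xi>0$. There are $\zeta>0$ and $\gamma_0<1$ such that the following hold for every $\gamma\in[\gamma_0,1)$.*

*(a) Every TTMDP has an $\varepsilon$-equilibrium $\pi$ with $V_i^\pi(s)\ge v_i-\xi$ for both agents at all $\zeta$-ideal states.*

*(b) If $\varepsilon<\varepsilon_T$, some TTMDP has $\xi$-ideal states $s_H,s_L$ at which every $\varepsilon$-equilibrium $\pi$ satisfies*

$$V_i^\pi(s_i)\le v_i+\xi,\qquad V_j^\pi(s_i)\le v_j+\varepsilon+\xi\qquad(\{i,j\}=\{H,L\}).$$

*Proof.* See Appendix F. ∎

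Since $\xi$ is arbitrary, neither constant in (a) can be raised. As $\varepsilon$ increases to $\varepsilon_T$, both constants tend to $(1-\varepsilon_T)/2$. They then jump to 1.

## V. Evaluation

### A. Numerical Values

Table I lists rounded values of the constants.

**Table I.** Thresholds and equilibrium guarantees.

| $T$ | $\varepsilon_T$ | $\theta_T$ | $v_H=v_L$ as $\varepsilon\uparrow\varepsilon_T$ | $v_H$ at $\varepsilon=0.1$ | $v_L$ at $\varepsilon=0.1$ |
|---|---|---|---|---|---|
| 2 | 0.236 | 1.39 | 0.382 | 0.066 | 0.028 |
| 3 | 0.365 | 1.65 | 0.318 | 0.035 | $2.5\times10^{-3}$ |
| 5 | 0.510 | 2.03 | 0.245 | 0.021 | $2.6\times10^{-5}$ |
| 10 | 0.670 | 2.60 | 0.165 | 0.010 | $2.7\times10^{-10}$ |

For example, let $T=2$ and let $\gamma$ be close to 1. With tolerance $0.24$, some equilibrium earns almost 1 at every nearly ideal state. With tolerance $0.1$, there can be a nearly ideal state where every equilibrium gives the satellite less than $0.17$ and the UE less than $0.03$.

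### B. Consequences for Collaborative Learning

The Bellman operators in [1, Appendix E] describe the limit of the scheme as a pair of mutual best replies at all states. The satellite's rollout policy there is deterministic. On the instance of Theorem 2(b), no such limit exists. Indeed, every pair with deterministic $\pi_H$ leaves some agent a gain greater than $\varepsilon$, whatever samples, step sizes or messages produced it.

Theorems 1 and 2 of [1], read as convergence to mutual best replies, therefore need assumptions beyond bounded rewards. Randomizing the satellite restores existence, but Theorems 2(c) and 3(b) then apply. Our instances do not come from the channel model of [1], so they do not bear on its simulation results.

## VI. Conclusion

For stationary policies and $\gamma\to1$, a common reward allows two agents with control cycles $T$ and $1$ to collaborate to accuracy $\varepsilon_T$ at all states, and no better in the worst case. An intermediate planning cycle attains this accuracy. Asking for a more accurate equilibrium is PPAD-hard and can destroy most of the value of both agents.

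We have not determined the threshold at a fixed $\gamma$, or the behavior at $\varepsilon=\varepsilon_T$. The constant $\gamma_0$ in Theorem 2(b) and (c) comes from a compactness argument and is not explicit.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Define $R(x)=r_t$ for $x\in(\beta^{t+1},\beta^t]$. Then

$$W_\beta(r)=\int_0^1R(x)\,dx,\qquad W_{\beta^\kappa}(r)=\int_0^1R(x)\,\kappa x^{\kappa-1}dx.$$

The weight $\kappa x^{\kappa-1}$ is monotone. Among measurable $R:[0,1]\to[0,1]$ with integral $y$, the weighted integral therefore takes its extremes at the indicators of $[0,y]$ and $[1-y,1]$. The extremes are $y^\kappa$ and $1-(1-y)^\kappa$, which proves (3).

For (4), let $R$ be the indicator that attains $u_\kappa^+(y)$. Apply the same upper bound to the function equal to $R(x/\beta)$ on $[0,\beta]$ and to $\rho$ on $(\beta,1]$.

We have $V_L=W_\gamma$. Both $V_H$ and $W_{\gamma^{1/T}}$ give cycle $k$ the weight $(1-\gamma)\gamma^k$. Each slot receives the share $1/T$ of this weight under $V_H$, and a share of at least $\gamma/T$ under $W_{\gamma^{1/T}}$. The two weightings are thus within total variation distance $1-\gamma$. This proves Lemma 1.

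For Theorem 1, take any $\theta>0$ and put $\beta=\gamma^{1/\theta}$ and $\kappa_i=\theta/T_i$. Then $\beta^{\kappa_i}=\gamma^{1/T_i}$. Maximizing $W_\beta$ over both policies is a discounted MDP, so one deterministic pair is optimal at all states.

Let $r$ be the expected reward sequence of this pair from some state, and let $r'$ be that of any other pair. Then $W_\beta(r')\le W_\beta(r)=:y$. By (2) and (3),

$$W_{\beta^{\kappa_i}}(r')-W_{\beta^{\kappa_i}}(r)\le u^+_{\kappa_i}(y)-u^-_{\kappa_i}(y)\le|2^{1-\theta/T_i}-1|.$$

For $\theta=\theta_T$, the bound is $2x_T-1$ for $H$ and $1-2x_T^T$ for $L$. Both equal $\varepsilon_T$. Passing to the values (1) adds at most $2(1-\gamma)$.

The bound is continuous in $\theta$. For the computational claim, we may therefore take $\beta$ rational and solve the MDP by linear programming. ∎

## Appendix B: Proof of Lemma 2

Each move of the game takes one cycle with reward zero. The owner of the node chooses its action in the first slot. At all other decision states only one action is available.

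Consider a terminal with payoff $(h,l)\in\mathcal R$. This point is a mixture of $(h,h^T)$ and $(h,1-(1-h)^T)$. We use two reward sequences:

- Reward 0 for $n$ cycles, followed by reward 1 forever, has values $(\gamma^n,\gamma^{nT})$.
- Reward 1 for $n'$ cycles, followed by reward 0 forever, has values $(1-\gamma^{n'},1-\gamma^{n'T})$.

Choose $\gamma^n$ within $1-\gamma$ of $h$, and $\gamma^{n'}$ within $1-\gamma$ of $1-h$. Round the mixing weight to a rational number within $1-\gamma$. Replace the terminal by the resulting lottery between two finite chains of states that produce these sequences. Its values are within $(T+1)(1-\gamma)$ of $(h,l)$.

If the play makes $N$ moves, the delay changes either value by at most $\mathbb E[1-\gamma^{NT}]\le MT(1-\gamma)$. The total error is at most $\Delta$.

In an $\varepsilon$-equilibrium, $H$ gains at most $\varepsilon$ by deviating from a node $v$. The gain of $L$ from $v$ is the $\pi_H$-average of its gains at the following states of $\mathcal S_L$, so it is also at most $\varepsilon$. The profile is therefore $(\varepsilon+2\Delta)$-stable. ∎

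## Appendix C: Proof of Lemma 3

Let $x_j$ be the probability of choosing right at node $j$. If some $x_j$ is 0 or 1, the product in the lemma vanishes. So assume $0<x_j<1$ for all $j$.

Let $f_j$ be the probability of ever reaching $j+1$ from $j$, and let $g_j$ be that of ever reaching $j-1$. Put $f_0=g_{k+1}=0$, $F_j=1-f_j$ and $G_j=1-g_j$. The product in the lemma is $\Pi=\prod_{j=1}^kf_jg_j$.

Conditioning on the first step gives $f_j=(1-\rho)\big(x_j+(1-x_j)f_{j-1}f_j\big)$. Hence

$$\frac{F_j}{f_j}=\frac{\rho+(1-\rho)(1-x_j)F_{j-1}}{(1-\rho)x_j}\ge\frac{1-x_j}{x_j}(\rho+F_{j-1}).$$

By symmetry, $G_j/g_j\ge\frac{x_j}{1-x_j}(\rho+G_{j+1})$. Multiplying these inequalities and using $F_0=G_{k+1}=1$, we obtain

$$\Pi\le\prod_{j=1}^k\frac{F_j}{\rho+F_{j-1}}\cdot\frac{G_j}{\rho+G_{j+1}}\le\prod_{j=1}^k\frac{F_j}{\rho+F_j}.$$

Also $\Pi\le\prod_j(1-F_j)$. If $F_j\ge\sqrt\rho$, then $1-F_j\le(1+\sqrt\rho)^{-1}$. Otherwise $F_j/(\rho+F_j)\le(1+\sqrt\rho)^{-1}$. Thus $\Pi^2\le(1+\sqrt\rho)^{-k}$.

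Take $k=n^3$ and $\rho=n^{-4}$. Then $\Pi\le2^{-n/2}$, while a steady walk falls with probability at most $k\rho=1/n$. A large $n$ gives both properties. ∎

## Appendix D: Proof of Lemma 4

We stack copies of $G$ in layers and track the convex hull of the vectors $(p_H,p_L,q_H,q_L)$ of their nodes. If no copy is stable, each layer enlarges this hull by a fixed amount, which cannot continue indefinitely.

Distances are in the maximum norm, and vector inequalities are coordinatewise. Let $\mathcal K$ be the family of compact convex sets $C\subseteq[0,1]^2\times[0,1]^2$ that contain $(z,z)$ for all $z\in Z$, and whose points $(p,q)$ satisfy $q_i-p_i\le1-\delta$ for both $i$. For $C\in\mathcal K$, $t\in[0,1]$ and $y\in[0,1]^2$, define

$$f_t(y)=\min\{tp_H+(1-t)p_L:\ (p,q)\in C,\ q\ge y\}.$$

This function is convex and nondecreasing in $y$. It is concave and 1-Lipschitz in $t$. Since $(y,y)\in C$,

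$$t(y_H-1+\delta)^++(1-t)(y_L-1+\delta)^+\le f_t(y)\le ty_H+(1-t)y_L.\tag{6}$$

**Step 1: Some $f_t$ is differentiable at a point of $(0,1)^2$ where both partial derivatives are positive.**

Suppose not. Then at each interior point $y$ of differentiability one partial derivative vanishes. If it is the second, the tangent-plane inequality gives $f_t(y_H,0)\ge f_t(y)$, and the other case is symmetric. By monotonicity,

$$f_t(y)=\max\{f_t(y_H,0),\,f_t(0,y_L)\}.\tag{7}$$

Points of differentiability are dense, and both sides are continuous on $(0,1)^2$. So (7) holds on all of $(0,1)^2$, for every $t$.

Put $c=1-\delta/2$ and $g(t)=f_t(c,0)$. By (6), $t\delta/2\le g(t)\le t$. For $t\in(0,1)$ let

$$B(t)=\max\{b\in[0,c]:\ f_t(0,b)\le g(t)\}.$$

By (6), $B(t)<c$ for $t$ near 0, and $B(t)=c$ for $t$ near 1.

The function $f_s(0,\cdot)$ is convex and vanishes at 0. Thus, for $b\in[0,c]$ and $d\ge0$,

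$$f_s(0,b)\le g(s)+d\quad\Longrightarrow\quad B(s)\ge\frac{b\,g(s)}{g(s)+d}\ge b-\frac d{g(s)}.\tag{8}$$

Apply (8) with $b=B(t)$ and $d=2|s-t|$, and then exchange $s$ and $t$. This shows that $B$ is locally Lipschitz. Since $B$ is not constant, there is a $t\in(0,1)$ where $B$ and $g$ are both differentiable and $B'(t)\ne0$. Then $b=B(t)$ lies in $(0,c)$, and $f_t(0,b)=g(t)$.

By (7), the concave function $s\mapsto f_s(c,b)$ lies above $g$ and touches it at $t$. A supporting line at $t$ also supports $g$, so its slope is $g'(t)$. Hence

$$f_s(0,b)\le f_s(c,b)\le g(t)+g'(t)(s-t)=g(s)+o(|s-t|).$$

Now (8) gives $B(s)\ge B(t)-o(|s-t|)$ on both sides of $t$. So $B'(t)=0$, a contradiction.

**Step 2: Points that leave $C$.**

We claim that there are $\tau_C>0$ and points $X^z=(p^z,q^z)\in C$, for $z\in Z$, with the following property. Let $\mu,\mu'$ be distributions on $Z$ with $\sum_z(\mu'_z-\mu_z)z_i\ge\eta$ for some $i$. Then every $(p,q)\in\mathbb R^4$ with

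$$p=\sum_z\mu_zp^z,\qquad q\ge\sum_z\mu_zq^z,\qquad q_i\ge\sum_z\mu'_zq_i^z\tag{9}$$

has distance at least $5\tau_C$ from $C$.

Take $t$ and a point $\bar y$ from Step 1, and put $\alpha=\nabla f_t(\bar y)$. Define

$$\ell(p,q)=\alpha\cdot q-tp_H-(1-t)p_L,\qquad m=\alpha\cdot\bar y-f_t(\bar y).$$

On $C$, convexity gives $\ell(p,q)\le\alpha\cdot q-f_t(q)\le m$.

For small $\lambda>0$, let $X^z$ attain the minimum defining $f_t(\bar y+\lambda z)$. Then $q^z\ge\bar y+\lambda z$. By differentiability, $\ell(p^z,\bar y+\lambda z)=m-o(\lambda)$. Any point satisfying (9) therefore has

$$\ell(p,q)\ge\sum_z\mu_z\,\ell(p^z,\bar y+\lambda z)+\alpha_i\lambda\eta\ge m+\tfrac12\lambda\eta\min\{\alpha_H,\alpha_L\},$$

once $\lambda$ is fixed small enough. This choice does not depend on $\mu$, $\mu'$ or $i$. Since $\ell$ is Lipschitz, the claim follows.

**Step 3: Construction of $G'$.**

By Blaschke's selection theorem, $\mathcal K$ is compact in the Hausdorff metric. Cover it by finitely many open balls, each with a center $C\in\mathcal K$ and radius $\tau_C$. Let $\tau$ be the smallest radius. Put $N=\lceil5/\tau\rceil$ and $K=\lceil1/\tau\rceil^4+1$. These numbers depend only on $\eta$ and $\delta$.

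Start with $Y_0=Z$. A *lottery on $Y_k$* means a uniform choice from a list of $N$ elements of $Y_k$, with repetitions allowed. For every quadruple $(\omega_z)_{z\in Z}$ of such lotteries, add a copy of $G$ in which transitions to terminal $z$ are redirected to $\omega_z$. Let $Y_{k+1}$ consist of $Y_k$ and the new nodes.

The game $G'$ is the game on $Y_K$. If $G$ has $n$ nodes, then $|Y_{k+1}|\le|Y_k|+n|Y_k|^{4N}$, so the size of $G'$ is polynomial. A play visits at most $K$ copies, so $G'$ has duration $KM$.

**Step 4: Some copy is stable.**

Fix a $(1-\delta)$-stable profile of $G'$. Let $X(v)=(p(v),q(v))$, so that $X(z)=(z,z)$ at terminals, and extend $X$ to lotteries by averaging. The convex hull $C_k$ of $X(Y_k)$ belongs to $\mathcal K$. Suppose that no copy carries an $\eta$-stable profile of $G$.

Fix $k<K$. Choose a ball of the cover that contains $C_k$, with center $C$, and take the points $X^z$ of Step 2. By Carathéodory's theorem, each point of $C_k$ is a mixture of five points of $X(Y_k)$. Rounding the weights to multiples of $1/N$ moves it by at most $\tau$. Hence there are lotteries $\omega_z$ with $\|X(\omega_z)-X^z\|\le2\tau_C$.

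Consider the copy with these lotteries. Its profile is not $\eta$-stable in $G$. So there are a node $v$ and a deviation by an agent $i$ whose terminal laws in $G$ satisfy $\sum_z(\mu'_z-\mu_z)z_i>\eta$. Here $\mu$ is the law before the deviation and $\mu'$ is the law after it.

Play never returns from $Y_k$ to the copy. Either agent can therefore combine any strategy on the copy with its best reply on $Y_k$. Thus $X(v)$ satisfies (9) with $X(\omega_z)$ in place of $X^z$.

Replace $p(v)$ by $\sum_z\mu_zp^z$, and add $2\tau_C$ to both coordinates of $q(v)$. This moves $X(v)$ by at most $2\tau_C$, to a point satisfying (9) itself. So $X(v)$ has distance at least $3\tau_C$ from $C$, and at least $2\tau$ from $C_k$.

Taking $k=0,\dots,K-1$ gives $K$ points of $[0,1]^4$ at pairwise distance at least $2\tau$. But $K-1$ cubes of side $\tau$ cover $[0,1]^4$, a contradiction. ∎

## Appendix E: Proof of Theorem 2

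Put $\delta=(1-\varepsilon/\varepsilon_T)/2$. Given a $Z$-game, map each payoff $z$ to $(h_{\varepsilon_T},l_{\varepsilon_T})+\varepsilon_Tz\in Q_{\varepsilon_T}$ and apply Lemma 2.

The durations below depend only on $\delta$. We may therefore choose $\gamma_0$ so that $2\Delta\le\delta\varepsilon_T$. A gain of at most $\varepsilon$ in the TTMDP then corresponds to a gain of at most $1-\delta$ in the $Z$-game.

**(a)** Take the corridor of Lemma 3 with $\nu<\delta/2$, owned by $L$. Its left exit pays $(1,0)$, its right exit pays $(0,1)$, and a fall pays $(0,0)$. Its duration is $1/\rho$.

One profile gives $H$ at least $1-\nu$ from node $k$. Another gives $L$ at least $1-\nu$ from node 1. Under any stationary profile, one of these two payoffs is at most $\nu$. That agent loses at least $1-2\nu>1-\delta$. Since $H$ has only one action, the loss is the same at the node and at the following state of $\mathcal S_L$. So no pair is $\varepsilon$-optimal.

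**(b)** Let $G$ have two nodes.

- At $v_1$, agent $H$ either stops with payoff $(1/4,1)$ or continues to $v_2$.
- At $v_2$, agent $L$ either stops with payoff $(0,1/4)$ or continues. Continuing leads to $v_1$ or to payoff $(1,0)$, each with probability $1/2$.

This game has duration 4. Suppose that $L$ continues with probability $y$, and put $w=y/(2-y)$. If $H$ continues, the play ends with payoff $(1,0)$ with probability $w$. By stopping, $H$ then gains $1/4-w$ and $L$ gains $w/4$. One of these gains is at least $1/20$.

If $H$ stops, then by continuing $L$ gains $(1-y)/4$ and $H$ gains $w-1/4$. If the first gain is below $1/20$, then $y>4/5$ and $w>2/3$, so the second exceeds $1/20$.

Thus no profile with deterministic $H$ is $(1/25)$-stable. By Lemma 4, no such profile of $G'$ is $(1-\delta)$-stable.

**(c)** We use the following result of Hansen and Nie [10, Theorem 2]. Consider two-player perfect-information stochastic games with discount factor $1/2$, rewards in $[0,1]$ and normalized values. For $\eta<(3-2\sqrt2)/288$, it is PPAD-hard to find a stationary profile that is an $\eta$-Nash equilibrium from every initial state.

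Such a game is a $Z$-game $G$ of duration 2: after each move, stop with probability $1/2$ and pay the reward pair of that move. Apply Lemma 4 with $\eta=1/2000$, and embed $G'$ as above. An $\varepsilon$-equilibrium of the TTMDP then gives an $\eta$-stable profile on some copy of $G$. We find this copy in polynomial time by computing the values and best replies for each one. ∎

## Appendix F: Proof of Theorem 3

**(a)** For $\theta\in(1,T)$, put $\beta=\gamma^{1/\theta}$ and $c_i=\gamma^{1/T_i}$, and write $u_i^\pm$ for $u^\pm_{\theta/T_i}$. Let $W^*(s)$ be the maximum of $W_\beta$ from $s$ over all pairs. At a $\zeta$-ideal state, (3) for agent $L$ gives

$$W^*(s)\ge1-\zeta^{1/\theta}.\tag{10}$$

Suppose first that $\varepsilon>\varepsilon_T$. For $\gamma$ near 1, the pair of Theorem 1 is an $\varepsilon$-equilibrium. By Lemma 1, its values are at least $u_i^-(W^*(s))-(1-\gamma)$. The claim follows from (10).

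Now let $\varepsilon<\varepsilon_T$. Fix $d\in(0,\varepsilon)$ with $(h_d,l_d)$ within $\xi/2$ of $(h_\varepsilon,l_\varepsilon)$. The sum $(h_d+d)^k+(1-h_d)^k$ equals $1+d$ at $k=1$ and $1-d$ at $k=T$. Choose a real $k\in(1,T)$ at which it equals 1. Put $\theta=T/k$ and $w=(h_d+d)^k$.

Since $h_d+d<1-h_d$, we have $w<1/2$. By (5),

$$u_H^-(w)=h_d,\qquad u_L^-(w)=l_d,\qquad u_i^+(w)-u_i^-(w)=d.\tag{11}$$

We construct an equilibrium in which each agent follows its own interest, but only among actions that keep $W_\beta$ at least $w$, or as high as possible.

For a pair $\pi$, let $W(s)$ and $p_i(s)$ be its values under $W_\beta$ and $W_{c_i}$. Let $q_i(s)$ be the best-reply value of agent $i$ under $W_{c_i}$. Write $W(s,a)$, $p_i(s,a)$, $q_i(s,a)$ and $W^*(s,a)$ for the corresponding action values. All are continuous in $\pi$. Put

$$m(s)=\min\{w,\ \max_aW(s,a)\}.$$

Call an action $a$ at $s\in\mathcal S_j$ *admissible* if

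- $W(s,a)\ge m(s)$, and
- $q_j(s,a)\ge q_j(s,a')$ for every $a'$ with $W(s,a')>m(s)$.

An admissible action exists: maximize $q_j(s,\cdot)$ subject to the first condition. Admissibility of a given action is preserved under limits of $\pi$, because a strict inequality $W(s,a')>m(s)$ persists near the limit. By Kakutani's theorem, some pair $\pi$ uses only actions that are admissible for $\pi$.

For this pair, $W(s)\ge m(s)$. Moreover, for every $s$ and $i$, one of the following holds:

- **(A)** $q_i(s)=\sum_a\pi(a|s)\,q_i(s,a)$.
- **(B)** $q_i(s)=q_i(s,a')$ for some $a'$ with $W(s,a')\le m(s)$.

Indeed, (A) holds if $s\notin\mathcal S_i$. If $s\in\mathcal S_i$ and (B) fails, every admissible action maximizes $q_i(s,\cdot)$, so (A) holds again.

We use the following contraction argument three times. Let $e$ be an expression in the values above, let $e(s,a)$ be the same expression in the action values, and put $E=\max\{0,\max_se(s)\}$. Suppose that for some $c<1$,

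$$e(s)\le\max\{0,\max_ae(s,a)\}\ \text{ for all }s,\qquad e(s,a)\le cE\ \text{ for }s\in\mathcal S_L.\tag{12}$$

For $s\in\mathcal S_H$, the number $e(s,a)$ is the value of $e$ at a state of $\mathcal S_L$. Hence $E\le cE$, and all $e(s)$ and $e(s,a)$ are at most 0.

1. Take $e=q_i-u_i^+(W)$. The first part of (12) follows from concavity of $u_i^+$ in case (A), and from monotonicity in case (B). For $s\in\mathcal S_L$ with reward $r$ and successor $s'$, concavity and (4) give
$$q_i(s,a)\le(1-c_i)r+c_i\,u_i^+\big(\mathbb E\,W(s')\big)+c_iE\le u_i^+(W(s,a))+c_iE.$$
Therefore $q_i(s,a)\le u_i^+(W(s,a))$ everywhere.

2. Take $e=q_i-p_i-d$. In case (B), item 1 gives $q_i(s)\le u_i^+(m(s))$, and (3) gives $p_i(s)\ge u_i^-(m(s))$. Since $m(s)\le w<1/2$, equations (2) and (11) give $e(s)\le0$. In case (A), $e(s)$ is an average of the $e(s,a)$. The second part of (12) holds with $c=c_i$. Therefore $q_i-p_i\le d$.

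3. Take $e=wW^*-W$. If $m(s)=w$, then $e(s)\le0$. Otherwise $W(s)=\max_aW(s,a)$, so $e(s)\le\max_ae(s,a)$. The second part of (12) holds with $c=\beta$, since $wr\le r$. Therefore $W\ge wW^*$.

By item 2 and Lemma 1, $\pi$ is a $(d+2(1-\gamma))$-equilibrium. It is thus an $\varepsilon$-equilibrium for $\gamma$ near 1. By item 3, Lemma 1 and (10), every $\zeta$-ideal state satisfies

$$V_i^\pi(s)\ge u_i^-\big(w(1-\zeta^{1/\theta})\big)-(1-\gamma).$$

By (11), this is at least $v_i-\xi$ when $\zeta$ and $1-\gamma$ are small.

**(b)** Choose $D\in(\varepsilon,\varepsilon_T)$ so that $D-\varepsilon$, $|h_D-h_\varepsilon|$ and $|l_D-l_\varepsilon|$ are at most $\xi/4$. Translate and scale the payoffs so that $Q_D$ becomes the unit square. Let $\Omega$ be a terminal with original payoff $(1,1)\in\mathcal R$. Its scaled coordinates lie in $[1,1/D]$.

Put $\delta=(1-\varepsilon/D)/2$ and $\lambda=\delta D/4$. Choose $N\ge2$ with $(1-\lambda)^{N-1}\le\xi/4$, and put $\nu=\min\{\lambda,\xi/(4N)\}$.

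Take $N$ corridors from Lemma 3, with alternating owners, and connect them as follows.

- A fall pays $(0,0)$.
- A left exit pays 1 to the owner of the corridor and 0 to the other agent.
- The right exit of corridor $j$ leads to $\Omega$ with probability $\lambda$. Otherwise it leads to node 1 of corridor $j-1$, or to payoff $(0,0)$ if $j=1$.

The game has duration $1/\rho$. Apply Lemma 2 to the original payoffs, with $\gamma$ so close to 1 that $\Delta\le\min\{\xi/4,\delta D/2\}$. Every $\varepsilon$-equilibrium is then $(1-\delta)$-stable in scaled payoffs.

Suppose that both agents always move right. From node 1 of corridor $j$, the play misses $\Omega$ with probability at most $j\nu+(1-\lambda)^j$. For $j\in\{N-1,N\}$, this is at most $\xi/2$. Both of these nodes are therefore $\xi$-ideal. Let $s_i$ be the one that agent $i$ does not own.

Now fix a $(1-\delta)$-stable profile. We show by induction on $j$ that play from node 1 of corridor $j$ takes its right exit with probability at most $\nu$.

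After that exit, the owner of corridor $j$ expects at most $(\lambda+\nu)/D$. This is clear for $j=1$. For $j>1$, this agent earns zero from corridor $j-1$ unless its right exit is taken, so the induction hypothesis gives the bound.

From node $k$ of corridor $j$, the owner can earn at least $1-\nu$ by moving left. Its actual payoff there is thus at least $\delta-\nu$. Consequently,

$$\Pr(\text{left exit}\mid\text{start at }k)\ge\delta-\nu-\frac{\lambda+\nu}D\ge\frac\delta4\ge\nu.$$

Lemma 3 completes the induction.

Hence, with probability at least $1-\nu$, play from $s_i$ ends with scaled payoff 0 for agent $i$ and at most 1 for the other agent. In original payoffs, the expected pair is at most $(h_D+\nu,\ l_D+D+\nu)$ from $s_H$, and at most $(h_D+D+\nu,\ l_D+\nu)$ from $s_L$. Adding the error $\Delta$ and using the choice of $D$ gives the stated bounds. ∎
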